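# Privacy Preserving Reinforcement Learning in Continuous State Spaces at a Cost Linear in the VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private reinforcement learning (RL) from logs with one-sided feedback, in continuous multi-dimensional state spaces and without smoothness assumptions. In this generality no private algorithm can publish a good policy, even a threshold rule. We show that an agent can nevertheless act on a good policy privately and indefinitely. Our algorithm, RELAY, applies to any policy class whose binary decisions have VC dimension at most $V$. It is $(\varepsilon,\delta)$-jointly differentially private for the logs and for an infinite stream of later users. With horizon $H$ and a bounded number of actions, it serves every user within $\alpha$ of the best observable policy in the class using
$$\tilde O\Big(\frac{VH^3}{\alpha^2}+\frac{VH^4}{\alpha\varepsilon^2}\Big)$$
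logs. The first term is optimal even without privacy, and the linear dependence of the second on $V$ is necessary. For $H=1$ we obtain a private everlasting predictor from $\tilde O(V/(\alpha\varepsilon^2))$ examples. Up to logarithmic factors, this answers the question of Naor, Nissim, Stemmer and Yan (2023), whose bound is quadratic in $V$.

## 1 Introduction

In RL with one-sided feedback, the record of an episode reveals what would have happened at every state-action pair on one side of a boundary, and nothing about the other side. Lost-sales inventory control is the standard example: sales observed at a high stock level determine the sales at all lower levels. Such logs allow many policies to be evaluated offline. They also describe individuals, so the decisions learned from them must protect privacy.

Cong, Gan, Qin and Yan (2026) ask whether private learning in this setting can match non-private sample complexity when states are continuous and multi-dimensional. Their analysis assumes that the reward depends on a state-action pair only through its Euclidean norm, and their algorithm discretizes that norm. They leave feature-rich environments and online learning open.

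Some restriction is unavoidable if the policy is to be published. A private algorithm cannot publish an accurate threshold rule on an infinite ordered set, however many samples it has (Alon et al., 2019). Threshold rules are among the simplest policies of inventory theory.

A service, however, need not publish its policy. It only has to tell each user what to do. This is what *joint* differential privacy, the standard notion in online RL, requires. We therefore ask whether every policy class of finite VC dimension can be learned and deployed under joint privacy at essentially its non-private sample complexity.

We answer yes with RELAY (**RE**gularized **LA**beling with joint privac**Y**). The algorithm does not discretize states. It needs no continuity of rewards or transitions, no independence across periods, and no public data.

**Technical Innovations.** The usual way to predict privately is to train $k$ teachers on disjoint data and release noisy votes. Changing one record may change all the votes of one teacher. When there are as many queries as records, about $kV$ queries are contested. Privacy then requires $k\gtrsim\sqrt{kV}$, and the resulting cost is $V^2$.

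We remove this loss in two steps. First, we build teachers that retain the fast error rate $\tilde O(V/\nu)$ from $\nu$ examples, while deleting any few records moves their predictions by only $\tilde O(1/\nu)$ in mean square, *independently of $V$*. Second, an online monitor turns this stability, which holds only for typical data, into privacy for all data. A hand-over between generations of predictors then extends the construction to multi-step episodes and to unlimited deployment.

| Literature | States | Horizon | Restriction | Privacy | Sample complexity |
|---|---|---|---|---|---|
| Qiao and Wang (2023a) | Finite | $H$ | Coverage | Published policy | Grows with the number of states |
| Cong et al. (2026) | Continuous | $H$ | Radial Lipschitz reward | Published policy | Stated as $\tilde O((1+E_\rho)H^3/\alpha^2)$ |
| Naor et al. (2023) | Arbitrary | 1 | Realizable labels | Joint | $\tilde O(V^2/(\alpha\varepsilon^2))$ |
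| **Corollary 1** | Arbitrary | 1 | Realizable labels | Joint | $\tilde O(V/(\alpha\varepsilon^2))$ |
| **Theorem 2** | Arbitrary | $H$ | Competes with a VC class | Joint | $\tilde O(VH^3/\alpha^2+VH^4/(\alpha\varepsilon^2))$ |

*Table 1: Comparison with earlier work. $E_\rho$ is the privacy factor of Cong et al. The last row is for a bounded number of actions.*

**Our Contributions.**

- **Private prediction.** From $N$ records we answer $m\ge N$ online queries with error $\tilde O(Vm/(\varepsilon N)^2)$, protecting both records and queries (Theorem 1).
- **Reinforcement learning.** Empirical policy optimization over any VC class can be made jointly private, for unlimited deployment, at an additive cost of order $1/n$ in the number of logs (Theorem 2).
- **Consequences.** We obtain everlasting prediction with nearly linear dependence on $V$. We also obtain online regret of order $\sqrt K$ over $K$ episodes, with a privacy cost polylogarithmic in $K$ (Corollaries 1 and 2).
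- **Optimality.** The leading term, and the dependence of both terms on $V$ and $\alpha$, are optimal up to logarithms (Theorem 3).

**Related Work.** Joint privacy is due to Kearns et al. (2014) and was brought to RL by Vietri et al. (2020). Qiao and Wang (2023b) sharpen the tabular rates, and He and Zhou (2026) treat general function approximation. These algorithms compute private policies that could be published, so the threshold obstruction applies to that approach. Without privacy, policy search by replaying episodes goes back to Kearns, Mansour and Ng (1999). Xie, Ma and Xin (2024) develop VC theory for inventory policies. Qin, Simchi-Levi and Zhu (2026) and Han et al. (2026) study censored inventory logs.

Private prediction was formalized by Dwork and Feldman (2018). Teacher aggregation appears in Papernot et al. (2017) and Bassily, Thakkar and Thakurta (2018). Nandi and Bassily (2020) and Dagan and Feldman (2020) treat the agnostic case. Those works do not protect the queries. Naor et al. (2023) introduced everlasting prediction, which does, and asked whether their quadratic dependence on $V$ can be made linear. Stemmer (2024) obtained improved bounds for rectangles and decision stumps. We know of no earlier nearly linear bound for general classes.

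Several of our tools are adapted from earlier work:

- The relabeling step modifies that of Beimel, Nissim and Stemmer (2015).
- Retraining on answered queries is due to Naor et al., and training one decision at a time to Ross and Bagnell (2010).
- Stability from strong convexity is classical (Bousquet and Elisseeff, 2002). Placing the query in the regularizer follows Vovk (2001) and Azoury and Warmuth (2001).
- The conversion from leave-one-out to high-probability bounds is that of Aden-Ali et al. (2023).
- The monitor is an online relative of propose-test-release (Dwork and Lei, 2009) and of mechanisms that inspect only subsets of the data (Kohli and Laskowski, 2023; Linder et al., 2025).

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides polylogarithmic factors in all parameters, including $1/\delta$ and the inverse failure probability.

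## 2 Preliminaries

### 2.1 Multi-dimensional RL with One-Sided Feedback

An episode has $H$ periods. The state space $\mathcal S$ is any measurable space, for example $[0,1]^w$. An action is a string of $b$ bits, so a $d$-dimensional action with $b_0$ bits of precision per coordinate has $b=db_0$. An episode thus consists of $B=Hb$ binary *decisions*. The state at a decision is the state of its period.

A *user* specifies an initial state and, for every sequence of actions, the resulting states and rewards $r_h\in[0,1]$. In accuracy statements, users are i.i.d. from an arbitrary unknown law. This includes every episodic Markov decision process (MDP). It also includes problems whose disturbances are correlated over time.

**Policies and Values.** A policy is a tuple $\pi=(\pi_1,\dots,\pi_B)$, where $\pi_j:\mathcal S\to\{0,1\}$ makes decision $j$. Its expected total reward is $J(\pi)$. We fix a policy class $\Pi$ and put $\mathcal G_j=\{\pi_j:\pi\in\Pi\}$.

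**One-Sided Feedback.** Each period has a known observable set $\mathcal O_h$ of state-action pairs. Lower one-sided feedback is the case $\mathcal O_h=\{(s,a)<\boldsymbol\lambda_h\}$. Under full feedback, every pair is observable.

**Definition 1 (Log).** The *log* of a user gives her states and rewards along every action sequence, up to the first pair outside the observable set.

From that pair on, we assign reward $0$ and a special state $\dagger$, with $\pi_j(\dagger)=0$. Any policy can then be replayed on a log. Let $J_{\mathcal O}(\pi)$ be its expected replayed return. We have $J_{\mathcal O}(\pi)\le J(\pi)$, with equality if $\pi$ stays in the observable sets. Our agent applies the same convention to the users it serves. Their true returns are at least their censored returns, so we work with censored episodes throughout.

**Objective.** The agent receives $n$ logs and then serves an infinite sequence of *live* users. It sees only the states that they visit. Each live user should have expected return at least $J^\star-\alpha$, where $J^\star=\sup_{\pi\in\Pi}J_{\mathcal O}(\pi)$.

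### 2.2 Differential Privacy

Random variables $X,X'$ are *$(\varepsilon,\delta)$-close* if $\Pr[X\in E]\le e^\varepsilon\Pr[X'\in E]+\delta$ for all events $E$, and likewise with $X$ and $X'$ exchanged.

**Definition 2 (Joint Differential Privacy).** An adversary chooses the logs and then chooses live users adaptively. For one *target*, either a log or a live user, it supplies two alternatives. It sees the actions given to every live user other than the target. The agent is *$(\varepsilon,\delta)$-jointly private* if the adversary's views under the two alternatives are always $(\varepsilon,\delta)$-close.

No distributional assumption is made here. For $H=b=1$, this is the privacy requirement of Naor et al. (2023).

## 3 Jointly Private RL with One-Sided Feedback

### 3.1 Design Overview

RELAY assigns a *predictor* to each of the $B$ decisions. A predictor works in three steps.

- **Step 1: Relabeling.** Label a secret subsample of states according to a decision rule of high score.
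- **Step 2: Stable Teachers.** Extend these labels to new states by regularized fitting.
- **Step 3: Monitored Voting.** Answer queries with noisy votes, discounting subsets of the data that prove unstable.

A predictor can answer only finitely many queries. The users it serves are therefore used to build a new generation of predictors with twice the capacity.

### 3.2 Key Ingredients

A predictor takes the following inputs:

- a class $\mathcal G$ of binary functions vanishing at $\dagger$;
- a bounded score $q:\mathcal G\to\mathbb R$;
- a *pool* of $N$ states and a query limit $m\ge N$;
- parameters $\varepsilon_0\in(0,1]$ and $\Lambda\ge\max\{3,\log m\}$.

It sets
$$\ell=\lceil128\Lambda\rceil,\qquad \sigma^2=\frac1{128\Lambda},\qquad \Delta^2=\frac{c_0}{\Lambda^6},$$
$$k=\Big\lceil\frac{C_0\Lambda^{10}m}{\varepsilon_0N}\Big\rceil,\qquad \nu=\Big\lfloor\frac{\varepsilon_0N}{30k}\Big\rfloor,\qquad S=3k\nu .$$
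Here $c_0$ is a small absolute constant, and $C_0$ is a large one chosen afterwards. If $\nu<4\ell$, the predictor always answers $0$.

**Relabeling.** Draw $S$ pool states without replacement and place them in random order at positions $1,\dots,S$. Split the positions into $k$ groups, each with $\nu$ labeled and $2\nu$ unlabeled positions. Draw one label vector $y$ for all $k\nu$ labeled positions, with probability proportional to
$$\omega(y)=\sup\{e^{q(g)}:\ g\in\mathcal G\text{ gives these states the labels }y\}. \tag{1}$$
An empty supremum is zero. A *record* is the state at a position together with its label, if it has one.

**Stable Teachers.** Consider a group with labeled records $(\bar z_i,y_i)_{i\le\nu}$ and unlabeled states $z_1,\dots,z_{2\nu}$. For $R\subseteq[S]$, let $\sum^R$ denote a sum restricted to records whose positions lie in $R$. Given a query $x$ and an index $\nu<l\le2\nu$, minimize
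$$\sum\nolimits^{R}_{i\le\nu}|f(\bar z_i)-y_i|+\frac1{32}\Big(\sum\nolimits^{R}_{i<l}f(z_i)^2+f(x)^2\Big) \tag{2}$$
over $f$ in the convex hull of $\mathcal G$.

Only finitely many states occur in (2), so a minimizer exists. Its values at the states in the quadratic term are unique. Let $F_l(R,x)$ be its value at $x$. The group's *teacher* is $\nu^{-1}\sum_lF_l(R,x)$. The *vote* $v(R,x)\in[0,1]$ is the average of the $k$ teachers. It depends only on the records in $R$, and $v(R,\dagger)=0$.

**Monitored Voting.** Let $\mathcal R=\{R\subseteq[S]:|R|\ge S-\ell\}$. On receiving query $x_t$, write $v_t(R)=v(R,x_t)$. For $R\in\mathcal R$, compute
$$I_t(R)=\max_{\substack{R',R''\subseteq R\\ |R'|,|R''|\ge S-2\ell}}\ \sum_{\tau\le t}\big(v_\tau(R')-v_\tau(R'')\big)^2,\qquad \Psi_t(R)=\Big(\frac{I_t(R)}{\Delta^2}-1\Big)^+ .$$
Both quantities are nondecreasing in $t$ and in $R$. Define weights and an alarm level by
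$$W_t(R)=\frac{e^{-\Psi_t(R)}}{\sum_{R'\in\mathcal R}e^{-\Psi_t(R')}},\qquad G_t=\min\Big\{\ell,\ \min_{R\in\mathcal R}\big[\Psi_t(R)+S-|R|\big]\Big\}.$$

The predictor draws a threshold $\ell/2+\mathrm{Lap}(4)$ once. At each query it adds fresh $\mathrm{Lap}(8)$ noise to $G_t$. If the result reaches the threshold, the predictor halts and answers $0$ from then on. Otherwise it answers
$$\mathbf 1\{\tilde v_t+\sigma Z_t\ge\tfrac12\},\qquad \tilde v_t=\sum_{R\in\mathcal R}W_t(R)v_t(R),\qquad Z_t\sim\mathcal N(0,1).$$

While all penalties $\Psi_t$ vanish, this answer does not depend on earlier queries. It is then given by the *plain rule*
$$\mu(x)=\mathbf 1\Big\{|\mathcal R|^{-1}\sum_{R\in\mathcal R}v(R,x)+\sigma Z\ge\tfrac12\Big\}.$$
When $\nu<4\ell$, we put $\mu\equiv0$.

**Hand-over between Generations.** Generation $p$ consists of predictors $M_{p,1},\dots,M_{p,B}$, built in this order. Suppose the first $j_0$ have been built. To *run* a user means the following.

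- If $p=0$, the user is a log. Replay her first $j_0$ decisions using $M_{0,1},\dots,M_{0,j_0}$.
- If $p\ge1$, the user is live. At decision $j$, query $M_{p-1,j}$ at her state if all earlier answers of generation $p-1$ to her equal the bits played. Otherwise query it at $\dagger$. If $j\le j_0$, also query $M_{p,j}$ at her state and play that answer. If $j>j_0$, play the answer of $M_{p-1,j}$.

This rule ensures that, apart from $\dagger$, each predictor sees only states from the distribution on which it was built.

---

**Algorithm 1** RELAY

**Input:** $n\ge4B$ logs, class $\Pi$, and $\varepsilon,\delta,\beta\in(0,1]$.

**Initialize:** Set
$$\varepsilon_0=\frac\varepsilon6,\qquad \theta=\frac{\varepsilon_0}{4B},\qquad \Lambda_p=p+\log\frac{100Bn}{\beta\delta},\qquad N_p=2^p\Big\lfloor \frac n{4B}\Big\rfloor .$$
Reserve $2BN_0$ logs for generation $0$. Let $\hat J(\pi)$ be the average replayed return on the other $n'\ge n/2$ logs, and put $Q_0=n'\hat J/H$.

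**For** $p=0,1,2,\dots$:

1. **For** $j=1,\dots,B$:
   - *Pool.* Run the next $N_p$ users and record their states at decision $j$.
   - *Build.* Construct $M_{p,j}$ from this pool and the class $\mathcal G_j$, with parameters $m=6BN_p$, $\varepsilon_0$, $\Lambda_p$ and score
   $$q(g)=\theta\sup_{\pi\in\Pi:\ \pi_j=g}\Phi_{p,j}(\pi),\qquad \Phi_{p,j}=Q_p-\sum_{i<j}D_{p,i}.$$
   - *Audit.* Run the next $N_p$ users and record the state and the bit at decision $j$. Let $D_{p,j}(\pi)$ count the recorded pairs on which $\pi_j$ disagrees.
2. Set $D_p=\sum_jD_{p,j}$ and $Q_{p+1}=-D_p$.

---

## 4 Theoretical Analysis

We make one assumption. Countability serves only to avoid questions of measurability.

**Assumption 1.** The class $\Pi$ is countable, and every $\mathcal G_j$ has VC dimension at most $V$, where $V\ge1$.

Our first theorem concerns a single predictor.

**Theorem 1 (Private Prediction).** *Let $\mathcal G$ be countable with VC dimension at most $V$.*

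*(1) For an adversary that chooses queries adaptively and sees the answers, the two views are:*

- *$(\varepsilon_0,e^{-\Lambda})$-close if one pool state is replaced;*
- *$(\varepsilon_0N/m,e^{-\Lambda})$-close if one query is replaced and its answer is hidden;*
- *$(2\theta,0)$-close if $q$ is replaced by $q'$ with $\|q-q'\|_\infty\le\theta$.*

*(2) Fix $q$, and let the pool and $x_1,\dots,x_m$ be i.i.d. from $P$. There is $g\in\mathcal G$, determined when the predictor is built, such that the following hold with probability at least $1-e^{-\Lambda}$:*

- *(a) $q(g)\ge\sup q-4V\Lambda$.*
- *(b) $\Pr_{x\sim P,\,Z}[\mu(x)\ne g(x)]\le CV\Lambda^{11}m/(\varepsilon_0N)^2$.*
- *(c) On $x_1,\dots,x_m$ the predictor never halts and follows its plain rule. This remains true if any of the queries are replaced by $\dagger$.*

We now state the main result. Let $\mathcal F_t$ comprise the logs, the earlier users and the randomness used before live user $t$ arrives.

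**Theorem 2 (Privacy and Sample Complexity).** *(1) Algorithm 1 is $(\varepsilon,\delta)$-jointly private.*

*(2) Under Assumption 1, put*
$$\zeta=\frac{CVB^3\Lambda_0^{11}}{\varepsilon^2n}.$$
*There is an $\mathcal F_1$-measurable policy $\hat\pi\in\Pi$ such that, with probability at least $1-\beta$, we have $\hat J(\hat\pi)\ge\sup_\Pi\hat J-H\zeta$ and, simultaneously for all $t\ge1$,*
$$\Pr[\text{user }t\text{ receives exactly the actions of }\hat\pi\mid\mathcal F_t]\ge1-\zeta,$$
$$\mathbb E[\text{return of user }t\mid\mathcal F_t]\ge J^\star-CH\sqrt{\frac{VB\log n+\log(2/\beta)}{n}}-2H\zeta .$$
*In particular, accuracy $\alpha$ is attained with*
$$n=\tilde O\Big(\frac{H^2VB}{\alpha^2}+\frac{HVB^3}{\alpha\varepsilon^2}\Big).$$

The policy $\hat\pi$ appears only in the analysis and is never released. It is an approximate empirical maximizer, so any sharper non-private uniform convergence bound for $\Pi$ can replace the square-root term.

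**Corollary 1 (Everlasting Prediction).** *Every countable concept class of VC dimension $V$ has a predictor that is $(\varepsilon,\delta)$-jointly private for its training set and for an infinite adaptive stream of queries. For i.i.d. data, with probability $1-\beta$:*

- *in the realizable case, $\tilde O(V/(\alpha\varepsilon^2))$ labeled examples give conditional error at most $\alpha$ in every round;*
- *in the agnostic case, $\tilde O(V/\alpha^2+V/(\alpha\varepsilon^2))$ labeled examples give conditional excess error at most $\alpha$ in every round.*

**Corollary 2 (Online Learning).** *Suppose there are no initial logs, but each user's log is revealed after her episode. Under Assumption 1, an $(\varepsilon,\delta)$-jointly private agent has expected regret*
$$\tilde O\big(H\sqrt{VBK}+HVB^3/\varepsilon^2\big)$$
*against $J^\star$ over $K$ episodes.*

**Quality of the Bound.** Standard testing arguments give the following lower bound.

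**Theorem 3 (Lower Bound).** *Let $H$ be even, $\alpha\le H/20$, $\varepsilon\le1$ and $\delta\le\varepsilon/10$. There are a class satisfying Assumption 1 and a family of MDPs with full feedback such that every $(\varepsilon,\delta)$-jointly private agent whose first live user has expected return at least $J^\star-\alpha$ needs*
$$n\ge c\Big(\frac{H^2VB}{\alpha^2}+\frac{HVB}{\alpha\varepsilon}\Big).$$
*The first term is necessary even without privacy.*

Up to logarithms, Theorem 2 therefore has the optimal leading term. Its privacy term exceeds the lower bound by a factor of $\tilde O(B^2/\varepsilon)$, and we do not close this gap.

**Remark.** Joint privacy cannot be replaced by publication of the policy. With $H=b=1$ and threshold policies, publication amounts to private learning of thresholds on an infinite domain. Alon et al. (2019) show that no sample size $n$ allows error $1/16$ with probability $15/16$ when $\varepsilon=0.1$ and $\delta=O(1/(n^2\log n))$. This class has $V=1$.

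## 5 Conclusion

Continuous multi-dimensional states do not require discretization or smoothness for private RL. When the agent has only to act, the VC dimension governs sample complexity as it does without privacy. Privacy adds a term of lower order in the accuracy that is linear in this dimension.

The result is statistical. RELAY enumerates labelings and subsets and is not computationally efficient, so we report no experiments. It also requires $\delta>0$ and actions of finite precision. Efficient algorithms, and the exact dependence of the privacy term on $\varepsilon$ and $B$, remain open.

## A Example Application: Inventory Control

Consider $d$ products with lost sales. The state in $\mathbb R^w$ contains inventories and exogenous features. The action gives each product a target level on a grid of $2^{b_0}$ points, and the product is ordered up to that level if it is below it. A record of the features and of the censored demands $\min\{\text{demand}_h,\lambda_h\}$ determines sales and inventories for every policy that stocks below $\lambda_h$. It is thus a log in the sense of Definition 1.

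The reward may be any $[0,1]$-valued function of states, orders and sales, including one with fixed joint ordering costs. Demands may be correlated across products and periods.

Let each target be an affine function of the state, with rational coefficients, rounded to the grid. On $M$ states, one product's targets are determined by the signs of at most $M2^{b_0}$ affine functions of $w+1$ parameters. For $M>w$, these have at most $(CM2^{b_0}/(w+1))^{w+1}$ sign patterns. Hence $V=O(wb_0)$ and $B=Hdb_0$. For logarithmic precision $b_0$, Theorem 2 gives
$$n=\tilde O\Big(\frac{wdH^3}{\alpha^2}+\frac{wd^3H^4}{\alpha\varepsilon^2}\Big).$$

## B Supporting Lemmas

The first three lemmas are quoted from the literature.

**Lemma 1 (AboveThreshold; Dwork and Roth, 2014, Theorem 3.23).** *Run the halting rule of Section 3.2 on two sequences with $|G_t-G_t'|\le\xi$ for all $t$. The probabilities of halting at any given time, or of not halting, differ by a factor of at most $e^{\xi/2}$.*

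**Lemma 2 (Subsampling; Balle, Barthe and Gaboardi, 2018).** *Suppose a mechanism on $S$ records has $(\varepsilon',\delta')$-close outputs when one record is replaced. Applied to a uniform sample without replacement from $N$ records, it has this property with parameters $\big(\log(1+\frac SN(e^{\varepsilon'}-1)),\ \frac SN\delta'\big)$.*

**Lemma 3 (Relative Deviations; see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).** *Suppose a countable family of sets has at most $M$ traces on any $2N$ points. Let $\hat P$ be the empirical measure of $N$ i.i.d. draws from $P$. With probability at least $1-e^{-u}$, every set $A$ in the family satisfies*
$$P(A)\le2\hat P(A)+\gamma,\qquad \hat P(A)\le2P(A)+\gamma,\qquad \gamma=\frac{4(\log(8M)+u)}N .$$

We use Sauer's lemma in the form that a class of VC dimension $V$ has at most $(N+1)^V$ patterns on $N$ points. We also use that every random variable $X\in[0,1]$ satisfies
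$$\mathbb Ee^{X}\le e^{2\mathbb EX},\qquad \mathbb Ee^{-X}\le e^{-\mathbb EX/2}. \tag{3}$$
In particular, a sum of independent such variables exceeds twice its mean plus $u$ with probability at most $e^{-u}$.

The next lemma is the argument of Aden-Ali et al. (2023), in the form we need.

**Lemma 4 (Leave-One-Out Bounds).** *Let $z_1,\dots,z_M$ be i.i.d. For $l$ in a fixed subset of $[M]$, let $\phi_l(z_1,\dots,z_{l-1};z)\in[0,1]$ be symmetric in its first $l-1$ arguments. Put*
$$\rho_l=\mathbb E_z\,\phi_l(z_{<l};z),\qquad \kappa_l=\frac1l\sum_{i\le l}\phi_l(z_{\le l}\setminus z_i;\,z_i).$$
*Then $\sum_l\rho_l\le4\sum_l\kappa_l+4u$ with probability at least $1-2e^{-u}$.*

*Proof.* Let $X_l=\phi_l(z_{<l};z_l)$. Since $\mathbb E[X_l\mid z_{<l}]=\rho_l$, (3) gives $\mathbb E\exp(\frac12\sum\rho_l-\sum X_l)\le1$.

Let $\mathcal B_l$ be generated by the multiset $\{z_1,\dots,z_l\}$ and by $z_{l+1},\dots,z_M$. These $\sigma$-fields increase as $l$ decreases. The variable $X_l$ is $\mathcal B_{l-1}$-measurable, and $\mathbb E[X_l\mid\mathcal B_l]=\kappa_l$ by exchangeability. So (3) also gives $\mathbb E\exp(\sum X_l-2\sum\kappa_l)\le1$. Apply Markov's inequality to both bounds. ∎

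## C Proof of Theoretical Results

If $\nu<4\ell$, the predictor ignores its data and the bound in Theorem 1(2b) is at least one for large $C$. The theorem is then immediate. We therefore assume $\nu\ge4\ell$ in Sections C.1 and C.2. Note that $S+1\le m\le e^\Lambda$, so $\log|\mathcal R|\le\ell\Lambda$.

### C.1 Privacy of a Predictor: Theorem 1(1)

The weighted vote tracks every subset that has remained stable, whatever the data and queries.

**Lemma 5.** *If $R^\star\in\mathcal R$ satisfies $\Psi_T(R^\star)\le\ell$ for some $T\le m$, then*
$$\sum_{t\le T}\sum_{R\in\mathcal R}W_t(R)\big(v_t(R)-v_t(R^\star)\big)^2\le\Gamma:=\frac{\sigma^2}{1000\Lambda}.$$

*Proof.* Write $d_t(R)=(v_t(R)-v_t(R^\star))^2$. The set $R\cap R^\star$ has at least $S-2\ell$ elements. Comparing both votes with $v_\tau(R\cap R^\star)$ gives, for $t\le T$,
$$\sum_{\tau\le t}d_\tau(R)\le2I_t(R)+2I_t(R^\star)\le2\Delta^2\big(\Psi_t(R)+\ell+2\big). \tag{4}$$
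The normalizer $Y_t=\sum_Re^{-\Psi_t(R)}$ is nonincreasing and lies in $[e^{-\ell},|\mathcal R|]$ for $t\le T$. Put $A=\ell+\log|\mathcal R|+\Lambda\le3\ell\Lambda$.

First consider pairs $(t,R)$ with $\Psi_t(R)>A$. The function $(x+\ell+2)e^{-x}$ decreases on $x\ge0$, so (4) gives
$$W_t(R)d_t(R)\le6A\Delta^2e^{\ell-A}\le\frac{6A\Delta^2}{m|\mathcal R|}.$$
These pairs contribute at most $6A\Delta^2$ in total.

For the other pairs, split $[T]$ into at most $A$ intervals on each of which $Y_t$ varies by a factor of at most $e$. On an interval starting at $t_0$, we have $W_t(R)\le eW_{t_0}(R)$. For fixed $R$, the times with $\Psi_t(R)\le A$ form an initial segment, and by (4) the sum of $d_t(R)$ over that segment is at most $6A\Delta^2$. Each interval thus contributes at most $6eA\Delta^2$.

The total is at most $23A^2\Delta^2\le Cc_0\Lambda^{-2}$. This is at most $\Gamma$ when $c_0$ is small. ∎

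**Lemma 6.** *Fix the $S$ records. Monitored voting gives $(1,e^{-\Lambda})$-close views when one record is replaced. It gives $(\eta,e^{-\Lambda})$-close views when one query is replaced and its answer is hidden, where $\eta=(4\ell/k)^2/\Delta^2$.*

*Proof.* For large $C_0$ we have $\eta\le\varepsilon_0N/(2m)\le1/2$. Let $\xi=1$ in the first case and $\xi=\eta$ in the second.

We may assume that the adversary is deterministic. We also show it the halting time and the real numbers $\tilde v_t+\sigma Z_t$, except at the hidden query. A visible history then determines the queries in both executions. Primes refer to the second execution. We claim that along every history:

- (i) $|G_t-G_t'|\le\xi$ for all $t$;
- (ii) if $G_T<\ell$, then $\sum(\tilde v_t-\tilde v_t')^2\le16\xi^2\Gamma$, where the sum is over visible $t\le T$.

*Record $i$ is replaced.* Suppose $G_T<\ell$, with the minimum attained at $R$. Then $S-|R|\le\ell-1$, so $R^\star=R\setminus\{i\}$ belongs to $\mathcal R$. Its records are the same in both executions. Hence
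$$\Psi_T'(R^\star)=\Psi_T(R^\star)\le\Psi_T(R)<\ell .$$
This gives $G_T'\le G_T+1$, which also holds when $G_T=\ell$. By symmetry, (i) follows.

Apply Lemma 5 and Jensen's inequality in each execution. Both sequences of weighted votes up to time $T$ lie within Euclidean distance $\sqrt\Gamma$ of $(v_t(R^\star))_{t\le T}$. This proves (ii).

*One query is replaced.* Two sets of size at least $S-2\ell$ differ in at most $4\ell$ groups, so their votes differ by at most $4\ell/k$. Thus $|\Psi_t(R)-\Psi_t'(R)|\le\eta$. This proves (i) and gives
$$|W_t'(R)-W_t(R)|\le(e^{2\eta}-1)W_t(R)\le4\eta W_t(R).$$
If $G_T<\ell$, choose $R^\star\in\mathcal R$ with $\Psi_T(R^\star)<\ell$. At each visible time,
$$|\tilde v_t'-\tilde v_t|=\Big|\sum_R\big(W_t'(R)-W_t(R)\big)\big(v_t(R)-v_t(R^\star)\big)\Big|\le4\eta\sum_RW_t(R)|v_t(R)-v_t(R^\star)|.$$
Jensen's inequality and Lemma 5 give (ii).

*Privacy loss.* The density of a view is a product of Gaussian densities, multiplied by the probability of its halting pattern for the associated sequence $(G_t)$. By (i) and Lemma 1, the last factor contributes at most $\xi/2$ to the log likelihood ratio.

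Work in the first execution. Except with probability $(m+1)e^{-\ell/32}\le e^{-2\Lambda}$, all Laplace variables have absolute value below $\ell/4$. On this event, every time at which a noisy vote is released has $G_t<\ell$.

Let $a_t=(\tilde v_t-\tilde v_t')/\sigma$ at visible release times with $G_t<\ell$, and let $a_t=0$ otherwise. The number $a_t$ is determined before $Z_t$ is drawn. By (ii), we always have $\sum a_t^2\le16\xi^2/(1000\Lambda)$. On the event above, the Gaussian factors contribute
$$\sum_ta_tZ_t+\tfrac12\sum_ta_t^2 .$$
By the Gaussian martingale tail bound, except with probability $e^{-2\Lambda}$ this is at most
$$\frac{8\xi}{\sqrt{1000}}+\frac{8\xi^2}{1000\Lambda}\le\frac\xi2 .$$
The log likelihood ratio therefore exceeds $\xi$ with probability at most $2e^{-2\Lambda}\le e^{-\Lambda}$. The argument is symmetric in the two executions. ∎

**Proof of Theorem 1(1).** The claim for queries follows from Lemma 6 after conditioning on the records. A change of at most $\theta$ in the score changes each weight in (1) by a factor of at most $e^\theta$, and each probability by at most $e^{2\theta}$. This proves the claim for scores.

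For the pool, first replace the state at position $i$ of the subsample. If this position is unlabeled, the law of $y$ is unchanged and Lemma 6 applies.

If it is labeled, let $y_{-i}$ be the other labels and put
$$\bar\omega(y_{-i})=\max\{\omega(y_{-i},0),\ \omega(y_{-i},1)\}.$$
This is the supremum of $e^{q(g)}$ over all $g$ consistent with $y_{-i}$, so it does not depend on the replaced state. The unnormalized marginal weight of $y_{-i}$ lies between $\bar\omega(y_{-i})$ and $2\bar\omega(y_{-i})$. Its probabilities in the two executions therefore differ by a factor of at most $4$.

Given $y_{-i}$, Lemma 6 applies to any two values of record $i$, and hence to mixtures of them. So every event $E$ satisfies
$$\Pr[E]\le\sum_{y_{-i}}\Pr[y_{-i}]\big(e\Pr{}'[E\mid y_{-i}]+e^{-\Lambda}\big)\le4e\Pr{}'[E]+e^{-\Lambda}.$$
Since $S/N\le\varepsilon_0/10$ and $4e-1<10$, Lemma 2 completes the proof. ∎

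### C.2 Accuracy of a Predictor: Theorem 1(2)

**Selection.** There are at most $e^{V\Lambda}$ label vectors of positive weight. Except with probability $e^{-2\Lambda}$, the selected vector satisfies $\log\omega(y)\ge\sup q-(V+2)\Lambda$. Let $g$ be the first function, in a fixed enumeration of $\mathcal G$, that is consistent with $y$ and has $q(g)\ge\log\omega(y)-1$. This gives (a).

The unlabeled states and the queries remain i.i.d. given the labeled records and $g$.

**Error of a teacher.** Apply Lemma 3 to the disagreement sets of all pairs of functions in $\mathcal G$. Do so on each group's labeled states and on each prefix $z_1,\dots,z_l$ with $\nu<l\le2\nu$. Except with probability $e^{-2\Lambda}$, all these inequalities hold with a common $\gamma=CV\Lambda/\nu$.

Fix a group and an index $l$. For $f$ in the convex hull of $\mathcal G$, put
$$L(f)=\sum_{i\le\nu}|f(\bar z_i)-g(\bar z_i)|,\qquad U(f)=\sum_{i\le l}|f(z_i)-g(z_i)|.$$
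For $f\in\mathcal G$, the two deviation inequalities give $U(f)/l\le4L(f)/\nu+3\gamma$. Hence
$$U(f)\le8L(f)+6\nu\gamma. \tag{5}$$
Because $g$ is binary, $L$ and $U$ are affine on $[0,1]$-valued functions. So (5) holds on the whole convex hull.

Let $f$ minimize (2) with $R=[S]$ and $x=z_l$. Comparing its objective with that of $g$ gives
$$L(f)\le\frac1{32}\sum_{i\le l}\big(g(z_i)^2-f(z_i)^2\big)\le\frac{U(f)}{16}.$$
With (5), this yields $U(f)\le12\nu\gamma$.

The objective is unchanged if the query is exchanged with one of $z_1,\dots,z_{l-1}$. Therefore the leave-one-out average of $\phi_l=|F_l([S],z)-g(z)|$ is $U(f)/l\le12\gamma$. Apply Lemma 4 with $u=3\Lambda$, conditionally on the labeled records, and take a union bound over groups. Except with probability $2e^{-2\Lambda}$,
$$\mathbb E_{x\sim P}|v([S],x)-g(x)|\le CV\Lambda/\nu. \tag{6}$$

Every $R\in\mathcal R$ satisfies $|v(R,x)-v([S],x)|\le\ell/k\le1/8$. So $\mu(x)\ne g(x)$ requires either $|\sigma Z|\ge1/8$ or $|v([S],x)-g(x)|\ge1/4$. The first has probability at most $2e^{-\Lambda}\le2/\nu$. The second has probability at most $CV\Lambda/\nu$, by (6) and Markov's inequality. Since $\nu\ge c(\varepsilon_0N)^2/(\Lambda^{10}m)$, we obtain (b).

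**Stability of a teacher.** This step does not involve $V$. Fix a group, an index $l$, and a set $R$ with $|R|\ge S-2\ell$. Call the records in $R$ *retained*.

Let $\mathcal L$ and $\mathcal L_R$ be the objective (2) for $[S]$ and for $R$, with minimizers $f$ and $f_R$. Each omitted term lies in $[0,1]$, so
$$\mathcal L_R(f)\le\mathcal L(f)\le\mathcal L(f_R)\le\mathcal L_R(f_R)+2\ell .$$
Quadratic growth of $\mathcal L_R$ around its minimizer gives
$$\sum\nolimits^R_{i<l}\big(f(z_i)-f_R(z_i)\big)^2+\big(f(x)-f_R(x)\big)^2\le64\ell. \tag{7}$$

Condition on the labeled records and on the omitted unlabeled states. Apply Lemma 4 to the sequence of retained unlabeled states, using
$$\phi=\big(F_l([S],z)-F_l(R,z)\big)^2$$
at each $l>\nu$ for which $z_l$ is retained. This function is symmetric in the earlier retained states. At least $\nu-2\ell\ge\nu/2$ states are retained before $l$. By (7), each leave-one-out average is therefore at most $128\ell/\nu$. At the at most $2\ell$ omitted indices $l$, bound the squared difference by one.

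Take $u=(2\ell+3)\Lambda$. There are at most $e^{2\ell\Lambda}$ sets $R$ and at most $e^\Lambda$ groups. By Jensen's inequality, except with probability $2e^{-2\Lambda}$, every group and every such $R$ satisfy
$$\mathbb E_{x\sim P}\Big(\frac1\nu\sum_l\big(F_l([S],x)-F_l(R,x)\big)\Big)^2\le\frac{514\ell+4u}{\nu}\le\frac{C\Lambda^2}{\nu}. \tag{8}$$

**The monitor stays inactive.** Passing from $[S]$ to $R$ affects at most $2\ell$ teachers. By (8) and the triangle inequality in $L^2(P)$, we can write
$$\big(v([S],x)-v(R,x)\big)^2=(2\ell/k)^2X_R(x),$$
where $X_R\in[0,1]$ and $\mathbb E_xX_R\le C\Lambda^2/\nu$.

The queries are independent of the records. By (3) and a union bound over $R$, except with probability $e^{-2\Lambda}$,
$$\sum_{t\le m}X_R(x_t)\le C\Lambda^2m/\nu\qquad\text{for all }R\text{ with }|R|\ge S-2\ell .$$
Since $k\nu\ge\varepsilon_0N/60$, we have $k^2\nu\ge C_0\Lambda^{10}m/60$. For large $C_0$, it follows that
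$$I_m([S])\le\frac{C\Lambda^4m}{k^2\nu}\le\Delta^2 .$$

Replacing queries by $\dagger$ can only decrease $I_m([S])$. So all penalties vanish and $G_t=0$ throughout. Except with probability $e^{-2\Lambda}$, all Laplace variables have absolute value below $\ell/4$, and then the predictor does not halt. This proves (c).

The failure probabilities sum to at most $8e^{-2\Lambda}\le e^{-\Lambda}$. ∎

### C.3 Privacy of RELAY: Theorem 2(1)

The target's data reach the predictors only through the following *submissions*:

- at most one pool state;
- at most $2B$ queries;
- one additive term, of absolute value at most one, in each of at most $2B$ functions $\Phi_{p,j}$.

Given her place in the sequence, the times and recipients of these submissions do not depend on the data. Order the submissions chronologically.

In hybrid $i$, the first $i$ submissions are genuine. All later pool states and queries from the target are replaced by $\dagger$, and all later score terms by zero. In hybrid $0$, the adversary's view does not depend on which alternative is used.

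Hybrids $i-1$ and $i$ differ in one input to one predictor. If that input is a query, its answer can affect only the target's hidden episode, because all her later submissions are defaults. The rest of the system, including the other predictors, is thus an adaptive adversary of the kind covered by Theorem 1(1). Removing one term from $\Phi_{p,j}$ changes $q$ by at most $\theta$.

Chain the hybrids from the first alternative down to hybrid $0$, and then up to the second alternative. The privacy parameters sum to at most
$$2\Big(\varepsilon_0+2B\cdot\frac{\varepsilon_0}{6B}+2B\cdot2\theta\Big)=\frac{14}{3}\varepsilon_0\le\varepsilon .$$
The additive term is at most $e^\varepsilon\cdot2(2B+1)e^{-\Lambda_0}\le\delta$. ∎

### C.4 Sample Complexity: Theorem 2(2)

**An ideal process.** Attach an independent Gaussian variable to every pair of a user and a predictor. Consider the *ideal* process, which uses the same randomness as RELAY but in which each $M_{p,j}$ always follows its plain rule $\mu_{p,j}$. Let $\mu^p$ be the randomized policy $(\mu_{p,1},\dots,\mu_{p,B})$. Let $P_{p,j}$ be the law of a fresh user's state at decision $j$ under $\mu_{p,1},\dots,\mu_{p,j-1}$.

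Condition on the history before the pool of $M_{p,j}$ is collected. This fixes $P_{p,j}$ and the score, and the pool is i.i.d. from $P_{p,j}$.

For each of the following $6BN_p$ users, define her *virtual query* as the state she would reach at decision $j$ under $\mu_{p,1},\dots,\mu_{p,j-1}$ with her own Gaussian variables. These states are i.i.d. from $P_{p,j}$ and independent of the construction of $M_{p,j}$. At most $2BN_p+2BN_{p+1}=6BN_p$ users query this predictor. By the hand-over rule, each actual query is either that user's virtual query or $\dagger$.

Theorem 1(2) therefore applies and provides a function $g_{p,j}$. The audit pairs are i.i.d. given $M_{p,j}$. By (3) and Theorem 1(2b), except with additional probability $e^{-\Lambda_p}$,
$$g_{p,j}\text{ disagrees with at most }CVB\Lambda_p^{11}/\varepsilon^2\text{ audit pairs}. \tag{9}$$
By Lemma 3, except with probability $e^{-\Lambda_p}$, all $\pi\in\Pi$ satisfy
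$$\Pr_{x\sim P_{p,j},\,Z}[\mu_{p,j}(x)\ne\pi_j(x)]\le\frac{2D_{p,j}(\pi)+CV\Lambda_p}{N_p}. \tag{10}$$

Let $\mathcal E$ be the event that Theorem 1(2), (9) or (10) fails for some $p,j$. Then
$$\Pr[\mathcal E]\le3B\sum_{p\ge0}e^{-\Lambda_p}\le\frac\beta{20n}.$$
Outside $\mathcal E$, Theorem 1(2c) and induction on time show that the real and ideal processes coincide. We work outside $\mathcal E$ in the next two steps.

**Each generation follows one policy.** By Theorem 1(2a), restricting to policies with $\pi_j=g_{p,j}$ lowers the supremum of $\Phi_{p,j}$ by at most $4V\Lambda_p/\theta$. For those policies, (9) bounds $D_{p,j}$. Hence
$$\sup\Phi_{p,j+1}\ge\sup\Phi_{p,j}-CVB\Lambda_p^{11}/\varepsilon^2 .$$
Let $\pi^p$ be the first policy in a fixed enumeration that comes within one of the supremum of $\Phi_{p,B+1}=Q_p-D_p$. Summing over $j$ gives
$$Q_p(\pi^p)-D_p(\pi^p)\ge\sup Q_p-E_p,\qquad E_p=CVB^2\Lambda_p^{11}/\varepsilon^2 . \tag{11}$$

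Set $\hat\pi=\pi^0$. For $p=0$, (11) gives $D_0(\hat\pi)\le E_0$ and
$$\sup\hat J-\hat J(\hat\pi)\le2HE_0/n\le H\zeta .$$
For $p\ge1$ we have $Q_p=-D_{p-1}$. So (11) and induction give
$$D_{p-1}(\pi^p)+D_p(\pi^p)\le D_{p-1}(\pi^{p-1})+E_p\le(p+1)E_p . \tag{12}$$

**The drift is summable.** For two policies, let $\operatorname{dev}$ be the probability that their action sequences differ on a fresh user, with independent noise for randomized policies. It satisfies the triangle inequality. Two policies are in the same state at the first decision where they differ, so (10) gives
$$\operatorname{dev}(\mu^p,\pi)\le\frac{2D_p(\pi)+CVB\Lambda_p}{N_p}.$$
Apply this bound and (12) along the chain $\pi^0,\mu^0,\pi^1,\mu^1,\dots,\mu^p$. For every $p$,
$$\operatorname{dev}(\mu^p,\hat\pi)\le\frac{CVB^2}{\varepsilon^2N_0}\sum_{i\ge0}2^{-i}(i+1)(\Lambda_0+i)^{11}\le\frac\zeta4,$$
where we used $N_0\ge n/(8B)$.

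Consider a live user who arrives while generation $p$ is being built. She receives the actions of $\hat\pi$ whenever both $\mu^{p-1}$ and the completed part of $\mu^p$ would follow $\hat\pi$ on her. So, outside $\mathcal E$, her conditional probability of deviating from $\hat\pi$ in the ideal process is at most $\zeta/2$.

**Return to the real process.** The corresponding conditional probability in the real process is larger by at most $\Pr[\mathcal E\mid\mathcal F_t]$. By Doob's maximal inequality,
$$\Pr\Big[\sup_t\Pr[\mathcal E\mid\mathcal F_t]>\frac1n\Big]\le n\Pr[\mathcal E]\le\frac\beta{20}.$$
Since $1/n\le\zeta/2$, the first two conclusions hold with probability at least $1-\beta/10$.

**Generalization.** Once the first $j-1$ decisions on the $n'$ logs defining $\hat J$ are fixed, so are the states at decision $j$. Sauer's lemma allows at most $(n+1)^V$ choices for that decision. Thus $\Pi$ produces at most $(n+1)^{VB}$ vectors of returns on these logs. Symmetrization, Massart's finite-class lemma and the bounded-differences inequality give, with probability at least $1-\beta/2$,
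$$\sup_{\pi\in\Pi}|\hat J(\pi)-J_{\mathcal O}(\pi)|\le CH\sqrt{\frac{VB\log n+\log(2/\beta)}n}.$$
Each live user's conditional expected return is at least
$$J_{\mathcal O}(\hat\pi)-H\zeta\ \ge\ J^\star-2\sup_{\pi\in\Pi}|\hat J(\pi)-J_{\mathcal O}(\pi)|-2H\zeta .$$
This completes the proof. ∎

### C.5 Proof of the Corollaries

**Corollary 1.** Take $H=b=1$ with full feedback. An example $(x,y)$ is a log with state $x$ and reward $\mathbf 1\{a=y\}$. RELAY never uses the rewards of live users, so queries need no labels. The agnostic claim is Theorem 2.

In the realizable case, $\hat\pi$ has empirical error at most $\zeta$. By Lemma 3, with probability $1-\beta$ its true error is at most $2\zeta+CV\Lambda_0/n$. The error in every round is therefore $O(\zeta)$. Rescaling $\beta$ gives the claim. ∎

**Corollary 2.** Divide the users into epochs of lengths $1,2,4,\dots$. Serve each epoch by a fresh run of RELAY on the logs of the preceding epoch, with parameters $\varepsilon/2$, $\delta$ and $\beta=1/K$. Play zeros while fewer than $4B$ logs are available.

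Each user submits to at most two runs. The hybrids of Section C.3 give total parameter at most $\varepsilon$ and additive term at most $4(2B+1)e^{\varepsilon}\delta/(100B)\le\delta$. By Theorem 2, an epoch of length $2n$ has expected regret $\tilde O(H\sqrt{VBn}+HVB^3/\varepsilon^2)$. Sum over the $O(\log K)$ epochs. ∎

### C.6 Proof of the Lower Bound: Theorem 3

There are $M=VB/2$ types $(j,i)\in[B/2]\times[V]$, and a null type that never earns reward. A user of type $(j,i)$ has a hidden label in $\{0,1\}$. Her state consists of her type and a flag. The flag is set, from the next period on, if decision $j$ equals her label. She earns reward one in each of the last $H/2$ periods if the flag is set, and nothing otherwise.

Let $\pi_j$ be an arbitrary function of $i$ on types $(j,i)$, and zero on other types. Each $\mathcal G_j$ has VC dimension $V$. A log contains exactly a type and its label. Serving the first live user amounts to predicting her label from her type, with $H/2$ at stake.

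*Statistical term.* Let the $M$ types be equally likely. Give each type a label with mean $\frac12\pm\gamma$, where $\gamma=5\alpha/H\le1/4$ and the signs are independent and uniform. Changing one sign changes the law of the logs by Kullback–Leibler divergence at most $Cn\gamma^2/M$.

If $n\le cM/\gamma^2$, Pinsker's inequality shows that the agent predicts the less likely label with probability at least $1/4$. Its expected loss is then at least $\frac14\cdot2\gamma\cdot\frac H2>\alpha$. Hence $n\ge cH^2VB/\alpha^2$.

*Privacy term.* Give each of the $M$ types probability $\tau=8\alpha/(HM)$, and put the remaining mass on the null type. Assign each type a fixed label, independently and uniformly at random. Suppose $n\tau\le1/(20\varepsilon)$.

By Markov's inequality, with probability at least $0.9$ a given type occurs in at most $1/(2\varepsilon)$ logs. Condition on such a sequence of types and on the other labels. By group privacy, flipping this type's label leaves the prediction $(1/2,\,0.1)$-close. Its error probability $\bar e$, averaged over the two labels, satisfies $1-\bar e\le e^{1/2}\bar e+0.1$. So $\bar e\ge1/3$.

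The expected loss is then at least $0.9\cdot\frac13\cdot M\tau\cdot\frac H2=1.2\alpha$. Hence $n>1/(20\varepsilon\tau)\ge cHVB/(\alpha\varepsilon)$. The larger of the two lower bounds is at least half their sum. ∎
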